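\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\U}{\mathbb{U}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\adj}{\mathsf{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
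\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\re}{Re}

\title{The general Bochner theorem on a finite window of lags:\\ sharp order of the defect and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of trace-class operators on a separable complex Hilbert space, indexed by all the integers, is an autocovariance operator function as soon as its scalar projections are autocovariance functions. We determine what remains of this fact when only the lags $|h|\le n$ are given. If all $k$-dimensional projections are autocovariances on these lags, with $1\le k\le n$, then the sequence has a self-adjoint, possibly non-positive, spectral operator measure whose variation is at most $C\log(n+1)/\log(k+1)$ times the trace at lag zero. We construct examples in dimension at most $n$ which attain this order for all such $n$ and $k$. As applications, we obtain the order of the largest ball around white noise in which, in every dimension, moving averages of order $n$ split into uncorrelated $k$-dimensional ones of the same order, and the order of the largest completely bounded norm of a unital $k$-positive map on trigonometric polynomials of degree $n$. In continuous time and infinite dimension, a spectral measure of finite variation may fail to exist.
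\end{abstract}

\section{Introduction}

Since the work of Herglotz and Bochner, the autocovariance functions of weakly stationary processes have been identified with the Fourier transforms of positive measures. The operator version of this identification goes back to Naimark, see \cite{berberian}, and has been revisited for functional time series in \cite{vde,dr}. Let $\cH_0$ be a separable complex Hilbert space, $\U$ the unit circle and $(\Gamma(h))_{h\in\Z}$ a sequence of trace-class operators on $\cH_0$. Then $\Gamma$ is the autocovariance operator function of an $\cH_0$-valued weakly stationary time series if and only if
\begin{equation}\label{eq:herglotz}
\Gamma(h)=\int_\U z^h\,\nu(\rmd z)
\end{equation}
for all $h$, where $\nu$ is a trace-class positive operator-valued measure (p.o.v.m.). Durand and Roueff \cite[Definition~4.5]{dr} list four positivity conditions on $\Gamma$, and their general Bochner theorem \cite[Theorem~4.6 and Corollary~4.7]{dr} shows that the weakest one suffices. It is enough to check that
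\begin{equation}\label{eq:scalar}
h\mapsto x^\adj\Gamma(h)x\ \text{ is an autocovariance function for every }x\in\cH_0\;.
\end{equation}

This criterion uses all the lags. However, second order structures are often specified only for $|h|\le n$, for instance when fitting an autoregression, and on such a window the criterion is false. Arveson's example \cite{arveson} of a positive map which is not completely positive corresponds to
\[
n=1\;,\qquad \Gamma(0)=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \Gamma(1)=\Gamma(-1)^\adj=\begin{pmatrix}0&2\\0&0\end{pmatrix}.
\]
Each scalar projection has a lag one correlation of modulus at most $1$, whereas the two coordinates would have a cross-correlation equal to $2$.

One may still hope that the theorem holds on a window up to a constant factor, at least if \eqref{eq:scalar} is strengthened by testing all the projections of some dimension $k$. To make this precise, we allow non-positive measures in \eqref{eq:herglotz} and let $\sv(\Gamma)$ be the smallest variation of a measure which represents $\Gamma$ for $|h|\le n$. The number $(\sv(\Gamma)-\Tr\Gamma(0))/2$ is the smallest variance of a stationary series whose autocovariance, added to $\Gamma$, makes it an autocovariance on the window (Lemma~\ref{lem:dual}). Let $\kappa(n,k)$ be the supremum of $\sv(\Gamma)/\Tr\Gamma(0)$ over all spaces $\cH_0$ and all $\Gamma$ which pass the $k$-dimensional tests. Our main result, Theorem~\ref{thm:main}, is that, up to absolute constants,
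\begin{equation}\label{eq:main}
\kappa(n,k)\asymp\frac{\log(n+1)}{\log(k+1)}\;,\qquad 1\le k\le n\;.
\end{equation}
Thus, for fixed $k$, the defect is unbounded as the window grows, although it vanishes on the infinite window. It stays bounded exactly when $k$ grows at least like a power of $n$.

The main work is the lower bound, which we reach as follows.
\begin{enumerate}[label=Step~\arabic*),leftmargin=*]
\item Build a Riesz product of $m$ commuting matrices, whose common eigenbasis is rotated at each scale so that no fixed subspace of dimension $k$ can follow it. Each scale multiplies the degree by $O(k^4)$.
\item Add a signed sum of the increments of this product at the two ends of the window. On any subspace of dimension $k$, positivity can be restored by changing only lags outside the window.
\item Construct a bounded analytic test function which does follow the eigenbasis, and which gains a constant amount per scale.
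\end{enumerate}

The qualitative failure of the criterion has been studied in the language of operator systems. Following the duality of Connes and van Suijlekom \cite{cvs} and Farenick \cite{far1}, Farenick and McBurney \cite[Theorem~4.4]{fm} exhibit, in every degree, a positive matrix trigonometric polynomial which is not separable. In our notation this amounts to $\kappa(n,1)>1$; see also \cite{far2}. Aubrun, Davidson, M\"uller-Hermes, Paulsen and Rahaman \cite{admpr} study the largest completely bounded norm $d_k$ of a unital $k$-positive map on an operator system, and \eqref{eq:main} gives the order of this invariant for the trigonometric polynomials of degree at most $n$. The closest quantitative work that we know is that of Pisier \cite{pisier}, where lacunary series with anticommuting coefficients separate bounded from completely bounded maps on polynomials of degree $n$ by a factor $\sqrt{\log n}$. Adapted to the present problem with $k=1$, that device only reaches the square root of \eqref{eq:main}. We know of no earlier determination of the order of $\kappa(n,k)$, even for $k=1$.

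Our proof combines several classical tools. Step~1 uses the concentration and net argument of asymptotic geometric analysis \cite{ms}. The exponential damping in Step~2 is borrowed from McGehee, Pigno and Smith \cite{mps} and Jones \cite{jones}. The test function of Step~3 comes from a Hardy martingale in the sense of \cite{garling}. We do not try to optimize the constants, and we do not study the defect in a fixed finite dimension.

Section~\ref{sec:def} sets up the notation. Section~\ref{sec:constr} describes the three steps of the construction. The main theorem and its applications are stated in Section~\ref{sec:main}, and Section~\ref{sec:proofs} collects the proofs.

\tableofcontents

\section{Definitions and notation}\label{sec:def}

\subsection{Operators and trigonometric polynomials}

Hilbert spaces are complex. We write $\cL_b$ and $\cS_1$ for the bounded and the trace-class operators, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. The adjoint of $A$ is $A^\adj$, we set $\re A=(A+A^\adj)/2$, and $\preceq$ is the usual order on self-adjoint operators. The variation measure of an $\cS_1$-valued measure $\nu$ is $\|\nu\|_1$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, while $C_1,C_2,C_3$ are fixed absolute constants.

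Integrals over $\U^p$ and convolutions refer to the Haar probability measure. We put $\hat f(h)=\int f(z)z^{-h}\rmd z$, and the \emph{frequencies} of $f$ are the $h$ such that $\hat f(h)\ne0$. A trigonometric polynomial has \emph{degree at most $n$} if its frequencies lie in $[-n,n]$. It is \emph{positive} if its values are $\succeq0$, and $\|P\|_\infty=\sup_z\|P(z)\|$. In several variables, the \emph{exponents} of $z_l$ are the powers of $z_l$ which occur in the monomials.

For an integer $M\ge1$, the Fej\'er kernel $K_M\ge0$ is given by $\hat K_M(h)=(1-|h|/M)_+$. For $|t|\le\pi$ it satisfies
\begin{equation}\label{eq:fejer}
K_M(\rme^{\rmi t})\le \frac{CM}{(1+M|t|)^{2}}\;,\qquad\text{and}\qquad K_M(\rme^{\rmi t})\ge\frac{4M}{\pi^2}\quad\text{if }M|t|\le\pi\;.
\end{equation}
The de la Vall\'ee Poussin kernel $V_M=2K_{2M}-K_M$ has $L^1$ norm at most $3$, with $\hat V_M(h)=1$ for $|h|\le M$ and $\hat V_M(h)=0$ for $|h|\ge2M$. We will use the matrix Fej\'er--Riesz theorem \cite{rosenblum}: a positive matrix trigonometric polynomial of degree at most $q$ can be written as $G^\adj G$, where $G$ is a square matrix polynomial with frequencies in $[0,q]$.

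\subsection{Windows and their spectral variation}

\begin{definition}[Proper and $k$-proper windows]
Let $\cH_0$ be a separable Hilbert space and $n,k\ge1$. An \emph{$n$-window} is a mapping $\Gamma:\{-n,\dots,n\}\to\cS_1(\cH_0)$ such that $\Gamma(-h)=\Gamma(h)^\adj$. It is \emph{proper} if it is the restriction of the autocovariance operator function of an $\cH_0$-valued weakly stationary time series. It is \emph{$k$-proper} if $Q\Gamma Q^\adj$ is proper for every $Q\in\cL_b(\cH_0,\C^k)$.
\end{definition}

By \cite[Corollary~4.5]{dr}, a window is proper if and only if \eqref{eq:herglotz} holds for $|h|\le n$ with a trace-class p.o.v.m.

\begin{definition}[Spectral variation]
The \emph{spectral variation} $\sv(\Gamma)$ of an $n$-window is the infimum of $\|\nu\|_1(\U)$ over the $\cS_1(\cH_0)$-valued Borel measures $\nu$ of finite variation which satisfy \eqref{eq:herglotz} for $|h|\le n$. We set
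\[
\kappa(n,k)=\sup\frac{\sv(\Gamma)}{\Tr\Gamma(0)}\;,
\]
the supremum being taken over all separable $\cH_0$ and all non-zero $k$-proper $n$-windows on $\cH_0$.
\end{definition}

An $n$-window acts on the operator-valued trigonometric polynomials of degree at most $n$ through
\[
\Lambda_\Gamma(P)=\sum_{|h|\le n}\Tr\big(\hat P(h)\Gamma(h)\big)\;.
\]
Note that $\Lambda_\Gamma(P^\adj)=\overline{\Lambda_\Gamma(P)}$. The next lemma, proved in Section~\ref{sec:proofs-def}, gathers the standard duality facts that we need.

\begin{lemma}\label{lem:dual}
Let $\Gamma$ be an $n$-window on $\cH_0$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:dual} The number $\sv(\Gamma)$ is the supremum of $|\Lambda_\Gamma(P)|$ over the $P$ of degree at most $n$ with finite rank coefficients and $\|P\|_\infty\le1$.
\item\label{it:repair} We have $\sv(\Gamma)=\Tr\Gamma(0)+2\min\{\Tr\Gamma'(0):\Gamma'\text{ and }\Gamma+\Gamma'\text{ are proper}\}$. In particular, $\Gamma$ is proper if and only if $\sv(\Gamma)=\Tr\Gamma(0)$.
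\item\label{it:cone} The window $\Gamma$ is $k$-proper if and only if $\Lambda_\Gamma(Q^\adj pQ)\ge0$ for all $Q\in\cL_b(\cH_0,\C^k)$ and all positive $k\times k$ trigonometric polynomials $p$ of degree at most $n$.
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:finite}
By \ref{it:dual}, $\sv(\Gamma)$ is the supremum of the spectral variations of the compressions of $\Gamma$ to finite dimensional subspaces. A compression of a $k$-proper window is $k$-proper and has no larger trace at lag zero. Hence finite dimensional spaces suffice in the definition of $\kappa(n,k)$.
\end{remark}

\section{Towards an extremal window}\label{sec:constr}

The results of this section are proved in Section~\ref{sec:proofs-constr}.

\subsection{A matrix Riesz product with a rotating eigenbasis}

For a matrix trigonometric polynomial $Y$ on $\U^p$, the size of $Y$ as seen by fixed vectors is measured by
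\begin{equation}\label{eq:rho}
\rho(Y)=\sup_{\|x\|=\|y\|=1}\Big(\int|y^\adj Yx|^2\Big)^{1/2}=\sup_{\|f\|_{L^2}\le1}\Big\|\int fY\Big\|\;,
\end{equation}
where $f$ is scalar. For $p=0$ this is the operator norm. The second expression shows that $\rho(A\otimes Y)=\rho(Y\otimes A)=\|A\|\rho(Y)$ for a constant matrix $A$. If $Y$ has trace zero, conjugation by a suitable unitary polynomial reduces $\rho$ by a large factor, with a degree that does not depend on the dimension.

\begin{lemma}\label{lem:spread}
There is an absolute constant $C_1$ with the following property. Let $B\ge2$ and $p\ge0$ be integers, and let $N\ge(6B^2)^{p+1}$ be a multiple of $B$. Let $Y_1,\dots,Y_s$, with $s\le N$, be $N\times N$ trigonometric polynomials in $(z,z')\in\U\times\U^p$, with trace zero and with all exponents in $(-2B^2,2B^2)$. Then there is a unitary-valued polynomial $S(z)$, with frequencies in $[0,B^2)$, such that
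\[
\rho\big(S^\adj Y_aS\big)\le C_1B^{-1/2}\,\sup_{z\in\U}\rho\big(Y_a(z,\cdot)\big)\;,\qquad 1\le a\le s\;.
\]
\end{lemma}

Iterating this lemma gives Step~1.

\begin{proposition}\label{prop:product}
Let $B\ge2$ and $m\ge1$ be integers, $N=(12B^2)^m$ and $\delta=\frac32C_1B^{-1/2}$. There are $N\times N$ trigonometric polynomials $U_1,\dots,U_m$ on $\U^m$ such that, with
\[
W_0=\Id\;,\qquad W_j=\prod_{l=1}^j\big(\Id+\tfrac12\re U_l\big)\;,\qquad \Delta_j=W_j-W_{j-1}\;,
\]
the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:U} At each point, $U_1,\dots,U_m$ are commuting unitary matrices. The function $U_j$ depends only on $z_1,\dots,z_j$. Its exponents lie in $(0,2B^2)$ for $z_j$ and in $(-B^2,B^2)$ for the other variables.
\item\label{it:W} All the exponents of $W_j$ lie in $(-2B^2,2B^2)$.
\item\label{it:decay} For $0\le j<i\le m$, all $z_1,\dots,z_j\in\U$ and all $x,y\in\C^N$,
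\[
\int|y^\adj\Delta_ix|^2\,\rmd z_{j+1}\cdots\rmd z_i\le\delta^{2(i-j)}\,(x^\adj W_jx)\,(y^\adj W_jy)\;.
\]
\end{enumerate}
\end{proposition}

To return to one variable, we set $R=24B^2$ and, for $\omega\in\U^m$ and a function $Y$ on $\U^m$,
\[
Y^\omega(z)=Y\big(\omega_1z^R,\omega_2z^{R^2},\dots,\omega_mz^{R^m}\big)\;.
\]
Since $2B^2(R+\dots+R^j)\le4B^2R^j$, Assertion~\ref{it:W} implies that
\begin{equation}\label{eq:degree}
W_j^\omega\text{ and }\Delta_j^\omega\text{ have degree at most }R^{j+1}/6\;.
\end{equation}

\subsection{The increments on a subspace and on the whole space}

On a subspace of dimension $k$, the sum of the moduli of the increments is dominated by $W_m^\omega$ once each increment is damped by a scalar analytic factor. This is Step~2.

\begin{proposition}\label{prop:damp}
There are absolute constants $C_2\in\{2,3,\dots\}$ and $C_3$ with the following property. Let $k,m\ge1$ and take $B=C_2k^2$ in Proposition~\ref{prop:product}. For every $\omega\in\U^m$ and every subspace $\cV\subset\C^N$ of dimension at most $k$, there are bounded scalar functions $G_1,\dots,G_m$ on $\U$ such that all the frequencies of $G_j-1$ are larger than $R^{j+1}$ and, almost everywhere,
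\[
\sum_{j=1}^m|G_j|\,\big|x^\adj\Delta_j^\omega x\big|\le C_3\;x^\adj W_m^\omega x\qquad\text{for all }x\in\cV\;.
\]
\end{proposition}

On the whole space, on the contrary, the contributions of the increments add up. This is Step~3.

\begin{proposition}\label{prop:test}
In the setting of Proposition~\ref{prop:product}, there are $\omega\in\U^m$, signs $\eps_1,\dots,\eps_m\in\{-1,1\}$ and an $N\times N$ polynomial $F$, with frequencies in $[0,R^{m+1}/2]$ and $\|F\|_\infty\le1$, such that
\[
\re\sum_{j=1}^m\eps_j\int\Tr\big(F\Delta_j^\omega\big)\,\rmd z\ge\frac{Nm}{1024}\;.
\]
\end{proposition}

\section{The Bochner theorem on a window and applications}\label{sec:main}

The results of this section are proved in Sections~\ref{sec:proofs-main} and~\ref{sec:proofs-appl}.

\subsection{The sharp order of the defect}\label{sec:order}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following assertions hold for all integers $1\le k\le n$.
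\begin{enumerate}[label=(\roman*)]
\item\label{it:lower} There are $N\le n$ and a $k$-proper $n$-window $\Gamma$ on $\C^N$, with $\Gamma(0)=\Id$, such that
\[
\sv(\Gamma)\ge c\,\frac{\log(n+1)}{\log(k+1)}\,\Tr\Gamma(0)\;.
\]
\item\label{it:upper} Every $k$-proper $n$-window on a separable Hilbert space satisfies
\[
\sv(\Gamma)\le C\,\frac{\log(n+1)}{\log(k+1)}\,\Tr\Gamma(0)\;.
\]
\end{enumerate}
If $k>n$, every $k$-proper $n$-window is proper.
\end{theorem}

\begin{remark}
The defect comes from the last lags. By \eqref{eq:inner} below and Remark~\ref{rem:finite}, the restriction of a $1$-proper $n$-window to $|h|\le p$ has spectral variation at most $\frac{n+1+p}{n+1-p}\Tr\Gamma(0)$. For fixed $p$, this factor tends to $1$ as $n\to\infty$, in agreement with the general Bochner theorem.
\end{remark}

\subsection{Moving averages and positive maps}\label{sec:ma}

The positive $N\times N$ trigonometric polynomials of degree at most $n$ are the spectral densities of the $\C^N$-valued moving averages of order $n$. We call such a density \emph{$k$-separable} if it is a finite sum $\sum_aQ_a^\adj p_aQ_a$, where $Q_a\in\C^{k\times N}$ and $p_a$ is a positive $k\times k$ trigonometric polynomial of degree at most $n$. This means that it is the spectral density of
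\[
X_t=\sum_aQ_a^\adj Z^{(a)}_t\;,
\]
where the $Z^{(a)}$ are mutually uncorrelated $\C^k$-valued moving averages of the same order $n$. Their number is not restricted. For $k=1$, this is a linear model of coregionalization \cite{wack} whose components all have range at most $n$.

\begin{corollary}\label{cor:ma}
Let $1\le k\le n$. Let $r(n,k)$ be the largest $r$ such that, for every $N$, every self-adjoint $N\times N$ trigonometric polynomial $f$ of degree at most $n$ with $\|f-\Id\|_\infty\le r$ is $k$-separable. Then
\[
r(n,k)=\frac1{\kappa(n,k)}\asymp\frac{\log(k+1)}{\log(n+1)}\;.
\]
\end{corollary}

The passage from norms of positive maps to separable balls is a known duality, see \cite{gb,rw}. To state the corresponding result on maps, let $\cT_n\subset C(\U)$ be the space of scalar trigonometric polynomials of degree at most $n$. A linear map $\phi:\cT_n\to\cL_b(\cH)$ acts entrywise on $N\times N$ matrices over $\cT_n$, giving a map $\phi_N$. It is \emph{$k$-positive} if $\phi_k$ preserves positivity and \emph{unital} if $\phi(1)=\Id$. Its completely bounded norm is $\|\phi\|_{\rm cb}=\sup_N\|\phi_N\|$. As in \cite{admpr}, $d_k(\cT_n)$ is the supremum of $\|\phi\|_{\rm cb}$ over all Hilbert spaces $\cH$ and all unital $k$-positive $\phi$.

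\begin{corollary}\label{cor:cb}
For $1\le k\le n$, we have $d_k(\cT_n)=\kappa(n,k)\asymp\log(n+1)/\log(k+1)$.
\end{corollary}

\subsection{Continuous time}\label{sec:cont}

The general Bochner theorem of \cite{dr} also holds for processes indexed by $\R$. On a bounded interval of lags, even the existence of a measure of finite variation is lost.

\begin{corollary}\label{cor:cont}
Let $\cH_0$ be separable and infinite dimensional, and let $k\ge1$. There is a continuous function $\Gamma:[-1,1]\to\cS_1(\cH_0)$ with the two following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $Q\in\cL_b(\cH_0,\C^k)$, the function $Q\Gamma Q^\adj$ is the restriction of the continuous autocovariance function of a $\C^k$-valued weakly stationary process indexed by $\R$.
\item No $\cS_1(\cH_0)$-valued measure $\nu$ of finite variation on $\R$ satisfies $\Gamma(t)=\int\rme^{\rmi t\lambda}\nu(\rmd\lambda)$ for all $|t|\le1$. In particular, $\Gamma$ is not the restriction of a difference of two continuous autocovariance operator functions.
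\end{enumerate}
\end{corollary}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:def}}\label{sec:proofs-def}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
By Singer's representation theorem \cite{hensgen}, the dual of the space of continuous functions from $\U$ to the compact operators on $\cH_0$ is isometric to the space of $\cS_1(\cH_0)$-valued Borel measures of finite variation, through the pairing $\int\Tr(P\,\rmd\nu)$. A measure represents $\Gamma$ exactly when it extends $\Lambda_\Gamma$. The Hahn--Banach theorem and the density of the finite rank operators give \ref{it:dual}, and show that the infimum defining $\sv(\Gamma)$ is attained.

If $\Gamma'$ and $\Gamma+\Gamma'$ are proper, the difference of their p.o.v.m.'s represents $\Gamma$ and has variation at most $\Tr\Gamma(0)+2\Tr\Gamma'(0)$. Conversely, let $\nu$ attain $\sv(\Gamma)$. Since $\nu^\adj$ also represents $\Gamma$, we may replace $\nu$ by $\re\nu$. The separable dual space $\cS_1(\cH_0)$ has the Radon--Nikodym property \cite[Chapter~III]{du}, so $\rmd\nu=g\,\rmd\|\nu\|_1$ with $g$ self-adjoint. The positive and negative parts of $g$ define two trace-class p.o.v.m.'s, whose windows we call $\Gamma+\Gamma'$ and $\Gamma'$. Then
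\[
\sv(\Gamma)=\int\Tr(g_++g_-)\,\rmd\|\nu\|_1=\Tr\Gamma(0)+2\Tr\Gamma'(0)\;,
\]
which proves \ref{it:repair}.

For \ref{it:cone}, note that $\Lambda_\Gamma(Q^\adj pQ)=\Lambda_{Q\Gamma Q^\adj}(p)$. This is non-negative for positive $p$ if $Q\Gamma Q^\adj$ is represented by a p.o.v.m. Conversely, suppose that $\Lambda_{Q\Gamma Q^\adj}$ is a positive functional. Its domain contains the identity, so by the Riesz--Krein extension theorem it extends to a positive functional on $C(\U,\C^{k\times k})$. This extension is a p.o.v.m.\ representing $Q\Gamma Q^\adj$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:constr}}\label{sec:proofs-constr}

We use concentration on the unitary group \cite[Theorem~5.17]{meckes} in the following form. If $O$ is a Haar distributed $N\times N$ unitary matrix, $N\ge4$, and $\Phi$ is a real function which is $\ell$-Lipschitz for the Hilbert--Schmidt norm, then
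\begin{equation}\label{eq:conc}
\mathbb P\big(\Phi(O)>\E\Phi(O)+t\ell\big)\le\rme^{-cNt^2}\;,\qquad t>0\;.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:spread}]
Consider the $B\times B$ matrix
\[
E_0(z)=B^{-1/2}\big[\rme^{2\pi\rmi ll'/B}z^{Bl+l'}\big]_{0\le l,l'<B}\;.
\]
It is unitary, being the Fourier matrix multiplied on both sides by diagonal unitary matrices. Its entries have distinct frequencies, so $\int|y^\adj E_0x|^2=\|x\|^2\|y\|^2/B$. Hence $E=E_0\otimes\Id_{N/B}$ satisfies $\rho(E)=B^{-1/2}$. Applying this to each row of an $N\times N$ matrix $A$, we get
\begin{equation}\label{eq:E}
\int\|AE(z)x\|^2\,\rmd z\le B^{-1}\|A\|_2^2\,\|x\|^2\;.
\end{equation}

We take $S=OE$ with $O$ Haar distributed. Fix $a$ and put $\rho_a=\sup_z\rho(Y_a(z,\cdot))$. Fix unit vectors $x,y$ and a scalar function $f$ of unit norm in $L^2(\U^{1+p})$. The matrix $Y_f(z)=\int f(z,z')Y_a(z,z')\rmd z'$ has trace zero, and $\int\|Y_f\|^2\le\rho_a^2$ by \eqref{eq:rho}. Set
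\[
\Phi_{f,x,y}(O)=\re\int f\,y^\adj S^\adj Y_aSx=\re\int\big(OE(z)y\big)^\adj\,Y_f(z)\,OE(z)x\;\rmd z\;.
\]
Since $\E[O^\adj Y_f(z)O]=N^{-1}\Tr(Y_f(z))\Id=0$, this variable is centered. Replacing the two occurrences of $O$ by $O'$ one at a time, and using the Cauchy--Schwarz inequality and \eqref{eq:E}, we obtain
\[
|\Phi_{f,x,y}(O)-\Phi_{f,x,y}(O')|\le2\rho_aB^{-1/2}\|O-O'\|_2\;.
\]

Now $\rho(S^\adj Y_aS)$ is the supremum of $\Phi_{f,x,y}(O)$ over $f,x,y$ of unit norm. All the exponents of $S^\adj Y_aS$ lie in $(-3B^2,3B^2)$, so $f$ may be restricted to a fixed space of complex dimension at most $(6B^2)^{p+1}\le N$. Each of the three unit spheres has a $1/6$-net with at most $13^{2N}$ points. As $\Phi_{f,x,y}(O)$ is real-trilinear in $(f,x,y)$, its supremum is at most twice its maximum over these nets. By \eqref{eq:conc}, the probability that $\rho(S^\adj Y_aS)>4t\rho_aB^{-1/2}$ for some $a$ is at most $N\,13^{6N}\rme^{-cNt^2}$. This is less than $1$ when $t$ is a large enough absolute constant.
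\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:product}]
Let $\cE_m=\C^{(6B^2)^m}$ and $\cE_{j-1}=\C^2\otimes\cE_j$, so that $\cE_0$ has dimension $N$. Define the $2\times2$ matrices
\[
v(z)=z^{B^2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad g(z)=\Id+\tfrac12\re v(z)\;.
\]
For $j=m,m-1,\dots,1$ we construct a unitary polynomial $S_j(z_j)$ and functions $Y_{j-1,i}(z_j,\dots,z_i)$, $j\le i\le m$, all acting on $\cE_{j-1}$. The $Y_{j-1,i}$ will have trace zero, exponents in $(-2B^2,2B^2)$, and
\begin{equation}\label{eq:Y}
\rho(Y_{j-1,i})\le\delta^{\,i-j+1}\;.
\end{equation}
Given the $Y_{j,i}$ for $i>j$ (there are none if $j=m$), we apply Lemma~\ref{lem:spread}, with $z=z_j$ and $p=m-j$, to the $m-j+1$ functions
\[
(g(z_j)-\Id)\otimes\Id_{\cE_j}\qquad\text{and}\qquad g(z_j)\otimes Y_{j,i}\;,\quad j<i\le m\;.
\]
They have trace zero, and $\dim\cE_{j-1}$ satisfies the assumptions of the lemma. Let $S_j$ be the resulting polynomial, and let $Y_{j-1,j}$ and $Y_{j-1,i}$ be the respective conjugates of these functions by $S_j$. Since $\|g\|\le3/2$ and $\|g-\Id\|\le1/2$, we get \eqref{eq:Y}. The exponents of $z_j$ belong to $\{0,\pm B^2\}$ before conjugation, and hence to $(-2B^2,2B^2)$ afterwards. This completes the induction.

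Extend $S_j$ to $\cE_0$ by letting it act as the identity on the first $j-1$ copies of $\C^2$, and put $T_j=S_j\cdots S_1$ and $T_0=\Id$. Let $v_j$ and $g_j$ denote $v(z_j)$ and $g(z_j)$ acting on the $j$-th copy of $\C^2$. They commute with $S_l$ for $l>j$, so we can define
\[
U_j=T_j^\adj v_jT_j=T_m^\adj v_jT_m\;.
\]
The second expression shows that the $U_j$ are commuting unitary matrices, and the first one gives the rest of \ref{it:U}. Next, $W_j=T_j^\adj g_1\cdots g_jT_j$, which gives \ref{it:W}. Finally, for $j<i$,
\[
\Delta_i=T_j^\adj\big(g(z_1)\otimes\dots\otimes g(z_j)\otimes Y_{j,i}\big)T_j=\Theta_j^\adj\,(\Id\otimes Y_{j,i})\,\Theta_j\;,
\]
where $\Theta_j=(g_1\cdots g_j)^{1/2}T_j$. This matrix depends only on $z_1,\dots,z_j$ and satisfies $\Theta_j^\adj\Theta_j=W_j$. Thus \ref{it:decay} follows from $\rho(\Id\otimes Y_{j,i})\le\delta^{i-j}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:damp}]
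We may assume that $\cV\ne\{0\}$. For a function $Y$ on $\U^m$ and $t\in\R$, we abbreviate $Y^\omega(\rme^{\rmi t})$ to $Y(t)$. Since the factors of the product commute,
\begin{equation}\label{eq:step}
\tfrac12W_{j-1}\preceq W_j\preceq\tfrac32W_{j-1}\;.
\end{equation}

\noindent\textbf{Slow variation of $W_j$.}
Let $x\ne0$ and $l\le j$. When only $z_l$ varies, $W_{l-1}$ is constant, so by \eqref{eq:step} the maximum of $x^\adj W_jx$ is at most $3^{j-l+1}$ times its minimum. By Bernstein's inequality, the derivative of $\log(x^\adj W_jx)$ with respect to the argument of $z_l$ is at most $2B^23^{j-l+1}$ in modulus. Therefore
\[
\Big|\frac{\rmd}{\rmd t}\log\big(x^\adj W_j(t)x\big)\Big|\le2B^2\sum_{l=1}^j3^{j-l+1}R^l\le12B^2R^j\le R^{j+1}\;,
\]
and we obtain
\begin{equation}\label{eq:local}
\rme^{-1}W_j(t_0)\preceq W_j(t)\preceq\rme\,W_j(t_0)\qquad\text{if }|t-t_0|\le R^{-j-1}\;.
\end{equation}
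For general $t$ and $t_0$, let $r\ge0$ be the least integer with $R^r\ge R^{j+1}|t-t_0|$, and let $l=(j-r)_+$. Then $W_l(t)\preceq\rme W_l(t_0)$, either by \eqref{eq:local} or because $l=0$. Using \eqref{eq:step} at $t$ and at $t_0$ gives $W_j(t)\preceq\rme\,3^rW_j(t_0)$. As $R\ge3^4$, it follows that
\begin{equation}\label{eq:global}
W_j(t)\preceq3\rme\,\big(1+R^{j+1}|t-t_0|\big)^{1/4}\,W_j(t_0)\;.
\end{equation}

\noindent\textbf{Local means of the relative increments.}
Define the continuous periodic functions
\[
a_i(t)=\max_{x\in\cV\setminus\{0\}}\frac{|x^\adj\Delta_i(t)x|}{x^\adj W_{i-1}(t)x}\in[0,\tfrac12]\;,\qquad\varphi_j=\sum_{j<i\le m}a_i\;.
\]
We claim that, if $C_2$ is large enough, then for $0\le j\le m$,
\begin{equation}\label{eq:carleson}
\text{the mean of $\varphi_j$ on any interval of length $2R^{-j-1}$ is at most $1$.}
\end{equation}
Let $I$ be such an interval, let $t_0$ be its center, and set $M=R^{j+1}/2$, so that $|I|=1/M$. Choose a basis $(x_b)$ of $\cV$ which is orthonormal for the scalar product defined by $W_j(t_0)$. Fix $i>j$ and consider the trigonometric polynomial
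\[
\sigma=\sum_{b,b'}\big|x_{b'}^\adj\Delta_ix_b\big|^2
\]
on $\U^i$. Its exponents lie in $(-4B^2,4B^2)$. Let $\tilde\sigma$ be its integral over $z_{j+1},\dots,z_i$. In each monomial of $\sigma-\tilde\sigma$, the last variable with a non-zero exponent has an index $l>j$. The corresponding frequency of $(\sigma-\tilde\sigma)^\omega$ has modulus at least $R^l(1-4B^2/(R-1))\ge M$. Hence $K_M*\sigma^\omega=K_M*\tilde\sigma^\omega$. Moreover, Proposition~\ref{prop:product}\ref{it:decay} and \eqref{eq:global} give
\[
\tilde\sigma(t)\le9\rme^2k^2\delta^{2(i-j)}\big(1+2M|t-t_0|\big)^{1/2}\;.
\]
Using the two bounds of \eqref{eq:fejer}, we deduce that
\[
\frac1{|I|}\int_I\sigma(t)\,\rmd t\le C\,(K_M*\sigma^\omega)(\rme^{\rmi t_0})=C\,(K_M*\tilde\sigma^\omega)(\rme^{\rmi t_0})\le Ck^2\delta^{2(i-j)}\;.
\]
For $t\in I$, \eqref{eq:step} and \eqref{eq:local} give $W_{i-1}(t)\succeq\rme^{-1}2^{-(i-j)}W_j(t_0)$, so that $a_i(t)\le\rme\,2^{i-j}\sigma(t)^{1/2}$. By the Cauchy--Schwarz inequality, the mean of $a_i$ on $I$ is at most $Ck(2\delta)^{i-j}$. The constant here does not depend on $B$, and $2\delta=3C_1/(k\sqrt{C_2})$. Summing over $i>j$ proves \eqref{eq:carleson} for a large absolute $C_2$.

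\medskip
\noindent\textbf{Damping.}
We view $\varphi_j$ as a function on $\U$ and put $L=R^{j+1}$. Splitting the circle into arcs of length at most $2/L$ and using \eqref{eq:fejer} and \eqref{eq:carleson}, we get $\|V_L*\varphi_j\|_\infty\le C$. The function
\[
H_j(z)=2\sum_{h>L}\big(1-\hat V_L(h)\big)\hat\varphi_j(h)z^h
\]
belongs to the Hardy space $H^2$, and its real part is the Poisson integral of the bounded function $\varphi_j-V_L*\varphi_j$. Thus $G_j=\exp(-3H_j)$ is bounded and analytic in the unit disc, and $G_j-1$ vanishes at the origin to an order larger than $L$. Its boundary function has the required frequencies and satisfies $|G_j|\le C\rme^{-3\varphi_j}$ almost everywhere.

On $[0,\frac12]$ we have $1-a\ge\rme^{-2a}$ and $a\le2(1-\rme^{-a})$. For $x\in\cV$, the first inequality yields
\[
x^\adj W_m^\omega x\ge\prod_{i=j}^m(1-a_i)\;x^\adj W_{j-1}^\omega x\ge\tfrac12\rme^{-2\varphi_j}\,x^\adj W_{j-1}^\omega x\;.
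\]
Consequently $|G_j|\,|x^\adj\Delta_j^\omega x|\le Ca_j\rme^{-\varphi_j}\,x^\adj W_m^\omega x$. Since $\varphi_{j-1}=\varphi_j+a_j$, the second inequality gives
\[
\sum_{j=1}^ma_j\rme^{-\varphi_j}\le2\sum_{j=1}^m\big(\rme^{-\varphi_j}-\rme^{-\varphi_{j-1}}\big)\le2\;,
\]
and the proposition follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:test}]
We first build a scalar test function and then substitute the matrices $U_j$ for its variables.

\medskip
\noindent\textbf{The scalar function.}
Let $\gamma=1/128$. For $\eps\in\{-1,1\}^m$ and $u\in\U^m$, define
\begin{equation}\label{eq:psi}
\psi_0=0\;,\qquad s_j=1-|\psi_j|^2\;,\qquad\psi_j=\psi_{j-1}+\gamma\,s_{j-1}(\eps_j-\psi_{j-1})\,u_j\;.
\end{equation}
Then $s_j=s_{j-1}(1+\xi_j)$, where
\[
\xi_j=-2\gamma\re\big(\bar\psi_{j-1}(\eps_j-\psi_{j-1})u_j\big)-\gamma^2s_{j-1}|\eps_j-\psi_{j-1}|^2\;.
\]
By induction, $|\xi_j|\le5\gamma$ and $0<s_j\le1$. In particular $|\psi_j|<1$.

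Let all the $\eps_j$ and $u_j$ be independent, with $\eps_j$ symmetric and $u_j$ of density $1+\frac12\re u$, so that $\E u_j=1/4$. The conditional mean of $\xi_j$ given the variables of smaller index is at least $\frac\gamma2|\psi_{j-1}|^2-4\gamma^2$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we have
\[
0\ge\E\log s_m\ge\frac\gamma2\sum_{j=1}^m\E|\psi_{j-1}|^2-29\gamma^2m\;.
\]
Therefore $\sum_{j=1}^m\E s_{j-1}\ge(1-58\gamma)m\ge m/2$.

Put $w_j=\prod_{l\le j}(1+\frac12\re u_l)$. For fixed $\eps$, integrating successively over $u_m,\dots,u_j$ with respect to the Haar measure gives
\[
\int\psi_m\,(w_j-w_{j-1})\,\rmd u=\frac\gamma4\int s_{j-1}(\eps_j-\psi_{j-1})\,w_{j-1}\,\rmd u\;.
\]
We multiply by $\eps_j$ and average over $\eps$. As $\psi_{j-1}$ does not depend on $\eps_j$, the result is $\frac\gamma4\E s_{j-1}$. We can thus fix $\eps$ such that
\begin{equation}\label{eq:gain}
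\re\sum_{j=1}^m\eps_j\int\psi_m\,(w_j-w_{j-1})\,\rmd u\ge\frac{\gamma m}8=\frac m{1024}\;.
\end{equation}

\noindent\textbf{Substitution.}
By Proposition~\ref{prop:product}\ref{it:U}, in a product $U_1^{b_1}\cdots U_j^{b_j}$ with $b_j\ne0$, all the exponents of $z_j$ are non-zero and have the sign of $b_j$. Its integral therefore vanishes. Hence, for every scalar trigonometric polynomial $\chi$,
\begin{equation}\label{eq:haar}
\int_{\U^m}\chi(U_1,\dots,U_m)=\Big(\int\chi(u)\,\rmd u\Big)\Id\;.
\end{equation}
Each $\psi_j$ is a trigonometric polynomial in $u$. We set $\Psi_j=\psi_j(U_1,\dots,U_j)$, which has norm at most $1$ by the spectral theorem. By \eqref{eq:gain} and \eqref{eq:haar},
\[
\re\sum_{j=1}^m\eps_j\int_{\U^m}\Tr(\Psi_m\Delta_j)\ge\frac{Nm}{1024}\;.
\]
Since $\iint Y^\omega(z)\,\rmd z\,\rmd\omega=\int_{\U^m}Y$ for any continuous $Y$, the required inequality holds for some $\omega$ with $F=\Psi_m^\omega$.

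It remains to check by induction that the frequencies of $\Psi_j^\omega$ lie in $[0,R^{j+1}/2]$. This is clear for $j=0$. By Proposition~\ref{prop:product}\ref{it:U}, the frequencies of $U_j^\omega$ lie in $[R^j/2,2B^2R^j]$. By \eqref{eq:psi},
\[
\Psi_j-\Psi_{j-1}=\gamma\,(\Id-\Psi_{j-1}^\adj\Psi_{j-1})(\eps_j\Id-\Psi_{j-1})\,U_j\;.
\]
So if the frequencies of $\Psi_{j-1}^\omega$ lie in $[0,R^j/2]$, those of $\Psi_j^\omega$ lie in $[0,(2B^2+1)R^j]$, which is contained in $[0,R^{j+1}/2]$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:order}}\label{sec:proofs-main}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}\ref{it:lower}]
Let $B=C_2k^2$ and $R=24B^2$, so that $\log R\le C\log(k+1)$. If $n<R^2$, the ratio $\log(n+1)/\log(k+1)$ is bounded and the window of a scalar white noise has the required properties. Otherwise, let $m\ge1$ be the largest integer such that $R^{m+1}\le n$. Then $3m\log R\ge\log(n+1)$ and $N=(12B^2)^m\le n$. Take $\omega$, $\eps$ and $F$ from Proposition~\ref{prop:test}, and define
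\[
f=W_m^\omega+\frac{\re(z^n)}{C_3}\sum_{j=1}^m\eps_j\Delta_j^\omega\;,\qquad\Gamma(h)=\int z^hf(z)\,\rmd z\;,\quad|h|\le n\;.
\]
By \eqref{eq:degree}, $W_m^\omega$ and the $\Delta_j^\omega$ have degree at most $n/6$, so $\Gamma(0)=\int W_m^\omega$. By Proposition~\ref{prop:product}\ref{it:W} and the choice of $R$, only the constant monomial of $W_m$ contributes to this integral. Hence $\Gamma(0)=\Id$ by \eqref{eq:haar}.

We now show that $\Gamma$ is $k$-proper. Let $Q\in\C^{k\times N}$, apply Proposition~\ref{prop:damp} to the range $\cV$ of $Q^\adj$, and set
\[
f_\cV=W_m^\omega+\frac1{C_3}\sum_{j=1}^m\eps_j\re(z^nG_j)\,\Delta_j^\omega\;.
\]
Then $Qf_\cV Q^\adj\succeq0$ almost everywhere. By \eqref{eq:degree}, all the frequencies of $z^n(G_j-1)\Delta_j^\omega$ are larger than $n$, and those of its adjoint are smaller than $-n$. Thus $f_\cV-f$ has no frequency in $[-n,n]$, and the p.o.v.m.\ $Qf_\cV Q^\adj\rmd z$ represents $Q\Gamma Q^\adj$.

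Finally, $P=z^{-n}F$ has its frequencies in $[-n,-n/2]$ and $\|P\|_\infty\le1$. The products $PW_m^\omega$ and $Pz^{-n}\Delta_j^\omega$ have only negative frequencies, so
\[
\Lambda_\Gamma(P)=\int\Tr(Pf)\,\rmd z=\frac1{2C_3}\sum_{j=1}^m\eps_j\int\Tr\big(F\Delta_j^\omega\big)\,\rmd z\;.
\]
Lemma~\ref{lem:dual}\ref{it:dual} and Proposition~\ref{prop:test} give $\sv(\Gamma)\ge m\Tr\Gamma(0)/(2048\,C_3)$, as required.
\end{proof}

The upper bound relies on two lemmas. The first one uses only scalar projections.

\begin{lemma}\label{lem:scalar}
Let $\Gamma$ be a $1$-proper $n$-window on $\C^N$ with $\Tr\Gamma(0)=1$. Then $\|\Gamma(h)\|_1\le2$ for all $|h|\le n$. For $P$ of degree at most $n$,
\begin{equation}\label{eq:log}
|\Lambda_\Gamma(P)|\le\pi^2\big(1+\log_2(n+1)\big)\|P\|_\infty\;,
\end{equation}
and for $P$ of degree at most $p$, with $1\le p\le n$,
\begin{equation}\label{eq:inner}
|\Lambda_\Gamma(P)|\le\frac{n+1+p}{n+1-p}\,\|P\|_\infty\;.
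\end{equation}
\end{lemma}

\begin{proof}
For a real trigonometric polynomial $\alpha$ of degree at most $n$, put $\Gamma_\alpha(w)=\sum_h\hat\alpha(h)w^{-h}\Gamma(h)$. If $\mu_x$ is a positive measure representing $x^\adj\Gamma x$, then $x^\adj\Gamma_\alpha(w)x=\int\alpha(z\bar w)\mu_x(\rmd z)$. Suppose that $|\alpha|\le\beta$, where $\beta$ also has degree at most $n$. Then $|x^\adj\Gamma_\alpha(w)x|\le x^\adj\Gamma_\beta(w)x$, and summing over an orthonormal eigenbasis of $\Gamma_\alpha(w)$ gives $\|\Gamma_\alpha(w)\|_1\le\Tr\Gamma_\beta(w)$. Hence
\[
|\Lambda_\Gamma(\alpha*P)|=\Big|\int\Tr\big(P(w)\Gamma_\alpha(w)\big)\rmd w\Big|\le\hat\beta(0)\,\|P\|_\infty\;.
\]

The bound on $\Gamma(h)$ follows with $\alpha=z^h+z^{-h}$, $\beta=2$ and $P$ a monomial of frequency $h$. For \eqref{eq:inner}, take
\[
\alpha=\frac{(n+1)K_{n+1}-pK_p}{n+1-p}\;,\qquad\beta=\frac{(n+1)K_{n+1}+pK_p}{n+1-p}\;,
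\]
and note that $\hat\alpha(h)=1$ for $|h|\le p$. For \eqref{eq:log}, take $\alpha=\sum_{|h|\le n}z^h$. Given $|t|\le\pi$, let $M$ be the largest power of $2$ with $M\le n+1$ and $M|t|\le\pi$. By \eqref{eq:fejer},
\[
|\alpha(\rme^{\rmi t})|\le\min(2n+1,\pi/|t|)\le4M\le\pi^2K_M(\rme^{\rmi t})\;.
\]
So we can take $\beta=\pi^2\sum_{1\le2^j\le n+1}K_{2^j}$.
\end{proof}

The second lemma shows that $k$-dimensional projections control, at a constant cost, a band of lags whose distances to the end of the window differ by a factor of order $k$.

\begin{lemma}\label{lem:band}
Let $\Gamma$ be a $k$-proper $n$-window on $\C^N$ with $\Tr\Gamma(0)=1$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:form} Let $\mathcal D$ be a space of scalar polynomials with frequencies in $[0,n]$, with $\dim\mathcal D\le k$. Then $\Lambda_\Gamma(A^\adj A)\ge0$ for every $N\times N$ matrix $A$ with entries in $\mathcal D$.
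\item\label{it:band} Let $M\ge1$ and $q\ge2$ be integers with $q+2\le k$ and $(q+1)M\le n$. If the frequencies of $F$ lie in $[2M,qM]$, then $|\Lambda_\Gamma(z^{-n}F)|\le5\|F\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(e_b)$ be the canonical basis of $\C^N$. Then $A^\adj A=\sum_b(A^\adj e_b)(A^\adj e_b)^\adj$, and each function $A^\adj e_b$ takes its values in a fixed subspace of dimension at most $k$. Thus \ref{it:form} follows from Lemma~\ref{lem:dual}\ref{it:cone}.

For \ref{it:band}, we may assume that $\|F\|_\infty\le1$. For $w,y\in\U$, set
\[
F_w(y)=\frac1M\sum_{u^M=y}F(u)V_M(w\bar u)=\sum_{l\in\Z}y^l\sum_h\hat F(h)\,\hat V_M(h-lM)\,w^{h-lM}\;.
\]
The second expression shows that the frequencies of $F_w$ lie in $[1,q+1]$. We have $M^{-1}\sum_{u^M=y}K_L(w\bar u)\le\sum_l\hat K_L(lM)$, which equals $1$ for $L=M$ and $2$ for $L=2M$. The first expression therefore gives $\|F_w\|_\infty\le5$. Moreover, since $\hat K_M\hat V_M=\hat K_M$ and $\sum_l\hat K_M(h-lM)=1$ for every $h$,
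\begin{equation}\label{eq:recon}
F(z)=\int K_M(z\bar w)\,F_w(z^M)\,\rmd w\;.
\end{equation}

Fix $w$ and put $d(z)=M^{-1/2}\sum_{s=0}^{M-1}(z\bar w)^s$, so that $|d(z)|^2=K_M(z\bar w)$. Let $\mathcal D$ be spanned by $d(z)z^{n-M}$ and by the $d(z)z^{lM}$, $0\le l\le q$. This space satisfies the assumptions of \ref{it:form}. By the Fej\'er--Riesz theorem, $25\,\Id-F_w^\adj F_w=G^\adj G$, where $G$ has its frequencies in $[0,q]$. The matrices
\[
A_0=d(z)z^{n-M}\Id\;,\qquad A_1=d(z)z^{-M}F_w(z^M)\;,\qquad A_2=d(z)G(z^M)
\]
have their entries in $\mathcal D$ and satisfy $A_1^\adj A_1+A_2^\adj A_2=25A_0^\adj A_0$. By \ref{it:form}, $\Lambda_\Gamma(A_1^\adj A_1)\le25\Lambda_\Gamma(A_0^\adj A_0)$. The Cauchy--Schwarz inequality for the non-negative form of \ref{it:form} then gives
\[
\big|\Lambda_\Gamma\big(z^{-n}K_M(z\bar w)F_w(z^M)\big)\big|=|\Lambda_\Gamma(A_0^\adj A_1)|\le5\,\Lambda_\Gamma\big(K_M(z\bar w)\Id\big)\;.
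\]
The integral of the right-hand side over $w$ is $5\Tr\Gamma(0)$, and we conclude with \eqref{eq:recon}.
\end{proof}

\begin{proof}[\bf End of the proof of Theorem~\ref{thm:main}]
We prove \ref{it:upper}. By Remark~\ref{rem:finite}, we may assume that $\cH_0=\C^N$ and $\Tr\Gamma(0)=1$. If $k<32$, the result follows from \eqref{eq:log}. Assume that $32\le k\le n$, and let $P$ have degree at most $n$, with $\|P\|_\infty\le1$. Let $r$ and $L$ be the powers of $2$ such that $k/16<r\le k/8$ and $n/8<L\le n/4$. Set
\[
P_-=z^{-n}\big(V_L*(z^nP)\big)\;,\qquad P_+=z^{n}\big(V_L*(z^{-n}P)\big)\;,\qquad P_0=P-P_--P_+\;.
\]
Then $P_0$ has degree at most $n-L$ and $\|P_0\|_\infty\le7$, so $|\Lambda_\Gamma(P_0)|\le112$ by \eqref{eq:inner}.

To treat $P_-$, put $F=z^nP$, which has non-negative frequencies. Let $J=\lceil\log(L/2)/\log r\rceil$ and $L_j=\min(2r^j,L)$ for $0\le j\le J$. Then
\[
V_L*F=V_2*F+\sum_{j=0}^{J-1}(V_{L_{j+1}}-V_{L_j})*F\;.
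\]
The first term has at most four coefficients, each of norm at most $1$. By Lemma~\ref{lem:scalar}, it contributes at most $8$ to $|\Lambda_\Gamma(P_-)|$. The term of index $j$ has norm at most $6$ and frequencies in $[L_j,2L_{j+1}]$. Lemma~\ref{lem:band}\ref{it:band} applies to it with $M=L_j/2$ and $q=4L_{j+1}/L_j$, since $q+2\le4r+2\le k$ and $(q+1)M\le3L\le n$. Hence $|\Lambda_\Gamma(P_-)|\le8+30J$. The same bound holds for $P_+$, because $P_+^\adj=(P^\adj)_-$. Altogether,
\[
\sv(\Gamma)\le128+60J\le C\,\frac{\log(n+1)}{\log(k+1)}\;.
\]

Finally, let $k>n$. By the Fej\'er--Riesz theorem and Lemma~\ref{lem:band}\ref{it:form}, a $k$-proper window on $\C^N$ defines a positive functional, so it is proper by Lemma~\ref{lem:dual}\ref{it:cone}. Remark~\ref{rem:finite} and Lemma~\ref{lem:dual}\ref{it:repair} extend this to any separable $\cH_0$.
\end{proof}

\subsection{Proofs of Sections~\ref{sec:ma} and~\ref{sec:cont}}\label{sec:proofs-appl}

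\begin{proof}[\bf Proof of Corollary~\ref{cor:ma}]
Fix $N$. The values of a positive trigonometric polynomial have their ranges in the range of its mean. The $k$-separable densities therefore form the convex cone generated by the positive polynomials of degree at most $n$ whose mean has trace $1$ and rank at most $k$. This generating set is compact and lies in an affine hyperplane which avoids the origin, so the cone is closed.

The real linear functionals on the self-adjoint polynomials of degree at most $n$ are the $\Lambda_\Gamma$. By Lemma~\ref{lem:dual}\ref{it:cone}, those which are non-negative on the cone correspond to the $k$-proper windows. By the bipolar theorem, the cone contains the ball of radius $r$ around $\Id$ if and only if $r|\Lambda_\Gamma(P)|\le\Tr\Gamma(0)$ for all $k$-proper $\Gamma$ on $\C^N$ and all self-adjoint $P$ with $\|P\|_\infty\le1$. The supremum in Lemma~\ref{lem:dual}\ref{it:dual} can be restricted to self-adjoint $P$, by multiplying $P$ by a unimodular constant and taking its real part. The condition thus reads $r\sv(\Gamma)\le\Tr\Gamma(0)$. Remark~\ref{rem:finite} and Theorem~\ref{thm:main} conclude the proof.
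\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cb}]
Let $\phi:\cT_n\to\cL_b(\cH)$ be unital and commute with taking adjoints. For $\xi\in\cH^N$, define a window on $\C^N$ by $\Gamma_\xi(h)_{ba}=\xi_a^\adj\phi(z^h)\xi_b$. Then
\begin{equation}\label{eq:map}
\xi^\adj\phi_N(P)\xi=\Lambda_{\Gamma_\xi}(P)\;,\qquad\Tr\Gamma_\xi(0)=\|\xi\|^2\;.
\end{equation}
If $\phi$ is $k$-positive, then $\Lambda_{\Gamma_\xi}(Q^\adj pQ)=(Q\xi)^\adj\phi_k(p)(Q\xi)\ge0$ for positive $p$, so $\Gamma_\xi$ is $k$-proper. Thus $\|\phi_N(P)\|\le\kappa(n,k)\|P\|_\infty$ for self-adjoint $P$. Applying this to $\big(\begin{smallmatrix}0&P\\P^\adj&0\end{smallmatrix}\big)$ gives the same bound for all $P$. Hence $d_k(\cT_n)\le\kappa(n,k)$.

Conversely, let $\Gamma$ be $k$-proper on $\C^N$. After adding an arbitrarily small multiple of $\Id$ at lag zero, we may assume that $A=\Gamma(0)^{1/2}$ is invertible. Define a unital map by $\phi(z^h)=(A^{-1}\Gamma(h)A^{-1})^{\mathsf T}$. For $\xi\in(\C^N)^k$, the window $\Gamma_\xi$ is of the form $Q\Gamma Q^\adj$ with $Q\in\C^{k\times N}$, so $\phi$ is $k$-positive by \eqref{eq:map}. If $\xi$ consists of the $N$ columns of $A^{\mathsf T}$, then $\Gamma_\xi=\Gamma$, and \eqref{eq:map} gives $\sv(\Gamma)\le\|\phi\|_{\rm cb}\Tr\Gamma(0)$. With Remark~\ref{rem:finite}, this proves that $\kappa(n,k)\le d_k(\cT_n)$.
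\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cont}]
By Theorem~\ref{thm:main}\ref{it:lower}, for each integer $a\ge1$ there is a $k$-proper $n_a$-window $\Gamma_a$ on a finite dimensional space $\cH_a$ such that $\Tr\Gamma_a(0)=2^{-a}$ and $\sv(\Gamma_a)\ge a$. We identify $\cH_0$ with $\bigoplus_{a\ge1}\cH_a$ and set
\[
\Gamma(t)=\bigoplus_{a\ge1}\;\sum_{|h|\le n_a}\big(1-|n_at-h|\big)_+\,\Gamma_a(h)\;,\qquad|t|\le1\;.
\]
By Lemma~\ref{lem:scalar}, the $a$-th block has trace norm at most $2^{1-a}$. Hence $\Gamma$ is continuous in $\cS_1(\cH_0)$.

Let $Q\in\cL_b(\cH_0,\C^k)$ and let $Q_a$ be its restriction to $\cH_a$. Take centered weakly stationary sequences $X^{(a)}$ whose autocovariances extend $Q_a\Gamma_aQ_a^\adj$, and variables $\theta_a$ uniform on $[0,1)$, all of them independent. The process $t\mapsto X^{(a)}_{\lfloor n_at+\theta_a\rfloor}$ is weakly stationary. Its autocovariance at lag $t$ is the piecewise linear interpolation of that of $X^{(a)}$, evaluated at $n_at$, and its variance is at most $\|Q\|^22^{-a}$. The sum of these processes converges in $L^2$ and has a continuous autocovariance, which equals $Q\Gamma Q^\adj$ on $[-1,1]$.

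Suppose that a measure $\nu$ of finite variation represents $\Gamma$ on $[-1,1]$. We compress it to $\cH_a$ and take its image under $\lambda\mapsto\rme^{\rmi\lambda/n_a}$. The resulting measure represents $\Gamma_a$, so $\|\nu\|_1(\R)\ge\sv(\Gamma_a)\ge a$ for every $a$. This is a contradiction.
\end{proof}

\end{document}
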